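# Hybrid Tax Enforcement with Itemized Verification: The Cost of Ruling Out Data Bunching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tax return contains many items, and an auditor can verify some without verifying all. Should an authority that targets profit audits on these items insist that they be reported truthfully? I add itemized verification to the model of Hämäläinen, Ferraz and Castillo Ramos (2026), assuming finitely many data classes, regular profit distributions with a decreasing enforcement index, and interior benchmark cutoffs. For arbitrarily dependent items, the implementation cost $C$ of manipulable data equals the value of a covering problem, up to constant factors. A cutoff policy that tolerates some misclassification attains this order. Suppose that each report is assigned only one kind of audit, as in the original model. With $n$ items, misclassification can then be ruled out at a cost of order at most $\min\{C\ln 2n,\ 1/\ln(2/C)\}$. In the worst case the second bound is sharp, and the first is sharp up to a factor $\ln\ln n$. There are economies in which all such truthful policies forfeit almost the entire value of data, while a policy with data bunching retains almost all of it.

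**Keywords:** *Profit audit, Data verification, Verification frontier, Spot checks, Bunching.* **JEL codes:** D82, D83, H26.

## 1 Introduction

Tax authorities decide whose profits to audit partly from information that firms supply themselves. Hämäläinen, Ferraz and Castillo Ramos (2026), henceforth HFC, study how such information can be used when firms may falsify it. Their policy gives each data class a profit-audit cutoff and verifies the data of every class whose cutoff lies below a global frontier. No firm misreports its class. They therefore propose reading bunching in classification data as a sign of insufficient verification.

In their model, one data audit reveals whether the whole classification is correct. An actual classification is assembled from payroll, assets and expense categories, which are checked separately. A few spot checks will expose a return that is false in many places. A return that is false in one place is much harder to catch.

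This paper asks what it costs to prevent all misclassification when verification is itemized. I keep HFC's objective, budget and proportional penalties. I work with finitely many classes and impose regularity bounds on their intensive-margin case (Assumption 1). The items may be arbitrarily dependent.

I first characterize the *implementation cost*, the increase in the minimal tax gap caused by strategic data. Up to constant factors, it is the value of a covering problem with no incentive constraints (Proposition 1). The constants do not depend on the number of items or classes. A cutoff policy attains this order, although firms near their cutoff may misreport their data. With a single item, the covering problem reduces to choosing a global frontier.

I then turn to truthfulness. Like HFC, consider *exclusive* policies, which never assign both kinds of audit to the same report. Among these, truthful data reporting raises the implementation cost by at most a factor of order $\ln 2n$. When the benchmark cutoff takes two values, the worst-case factor is exactly of order $\ln n/\ln\ln n$. Without a bound on $n$, a cost $C$ can rise to order $1/\ln(2/C)$ and no further (Propositions 2 and 3).

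In the worst case, these losses consume nearly the whole value of the data. Every exclusive policy that makes appreciable use of the data then produces misclassification. Under itemized verification, data bunching need not indicate that enforcement has failed.

### Illustrative example

Each firm keeps $k$ accounts, whose entries are spread over the items of its return. A firm is *eligible* for a low audit cutoff if at least one account reconciles. Otherwise it is *ordinary*. To imitate a firm with $j$ reconciling accounts, an ordinary firm must falsify a share of order $j/k$ of the items, so about $k/j$ random checks deter it.

If $j$ is uniform among eligible firms, the average number of checks is a harmonic sum of order $\ln k$. Denying the low cutoff to firms with small $j$ does not remove this sum, because those firms become the new imitators.

The authority can instead raise the cutoff gradually as $j$ falls. A small lie then brings a small gain and a small risk of detection. Because the fine is proportional to all evaded tax, the lie attracts only firms whose liability is close to the cutoff. These firms are few and each evades little, so the loss is of second order. The main work below is to show that, in a suitable version of this example, no exclusive truthful policy offers a comparable escape.

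Section 2 presents the model and Section 3 the benchmark. Section 4 characterizes the implementation cost, and Section 5 compares the value of data with and without bunching. Section 6 reviews the literature and Section 7 concludes. The propositions are proved in Appendices A–C.

## 2 Model

**Firms.** A unit mass of firms has private types $(t,d)$. The variable $t\in[0,1]$ is the statutory tax on true profit. The data $d=(d_1,\dots,d_n)$ consist of $n$ items and have a finite support $\mathcal D$, whose elements are called classes. Given $d$, liability has distribution $H(\cdot\mid d)$ and density $h(\cdot\mid d)$.

**Reports.** A firm declares a tax $x\in[0,1]$ and a class $c\in\mathcal D$.

**Audits.** The tax authority (IRS) commits to a lottery for each report. An outcome of the lottery is either a profit audit or a set of items to check, possibly empty. A profit audit costs $1$, and each checked item costs $\rho_D>0$. If a checked item is false, a profit audit follows and is charged to the budget. The case $n=1$ is HFC's technology.

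**A firm's problem.** An audited firm pays $\pi(t-x)_+$ in addition to $x$, where $\pi>1$. Let $p$ be $\pi$ times the probability of a profit audit, whether direct or triggered by a check. The firm minimizes
$$x+p\,(t-x)_+ .$$
Ties go first to a fully truthful report, next to true data, and then to a fixed ordering of classes. Only policies that admit measurable best responses are considered. The lower bounds do not depend on how ties are broken.

**The IRS's problem.** A policy is *feasible* if its expected expenditure $\rho$ is at most $B$. The IRS minimizes the tax gap $G=\mathbb E[t-x]$. Let $G^C$ be the infimum over all feasible policies.

**Policy classes.** A policy is *exclusive* if no report has positive probability of both a direct profit audit and a check. It is *data-truthful* if almost every firm reports its true class.

A *cutoff policy* specifies a number $m(c)$ and a random set of items $S_c$ for each class. Reports with $x<m(c)$ receive a profit audit with probability $1/\pi$. Reports with $x\ge m(c)$ have the items in $S_c$ checked. Cutoff policies are exclusive.

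## 3 Benchmark—Observable data

In tax units, the enforcement index of Sánchez and Sobel (1993) and HFC is
$$I(t\mid d)=\frac{1-H(t\mid d)}{h(t\mid d)}.$$
The benchmark cutoffs $q(d)$ equalize it across classes and exhaust the budget:
$$I(q(d)\mid d)=\sigma,\qquad \mathbb E\,H(q(d)\mid d)=\pi B .$$

**Assumption 1.** *For some $M\ge2$ and all $t,d$, both $h(t\mid d)$ and $-\partial_t I(t\mid d)$ lie in $[1/M,M]$. The benchmark cutoffs exist, lie in $[1/M,1-1/M]$, and are not all equal.*

This assumption is maintained throughout. It implies $M^{-2}\le\sigma\le M$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $M$ and $\pi$.

Let $G^B=\mathbb E(t-q(d))_+$, and let $G^A$ be the tax gap under the common cutoff that exhausts the budget. HFC's targeting value and implementation cost are
$$V=G^A-G^B,\qquad C=G^C-G^B .$$

Fix any policy. For type $(t,d)$, let $R_d(t)$ be the expected payment, $x_d(t)$ the declared tax, $p_d(t)$ the value of $p$, and $N_d(t)$ the expected number of checks. Put $a_d=\min\{1,p_d\}$.

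**Lemma 1 (Loss decomposition).** *The function $a_d$ is nonincreasing, and $R_d(t)=\int_0^t a_d$. The loss $L:=G-G^B+\pi\sigma(\rho-B)$ satisfies*
$$L=\mathbb E\!\int_0^1\!\big|a_d(t)-\mathbf 1_{\{t<q(d)\}}\big|\,|I-\sigma|\,h\,dt+\mathbb E[R-x]+\sigma\mathbb E(p-1)_++\pi\sigma\rho_D\,\mathbb EN. \tag{1}$$

*Proof.* Truthful reporting gives $x_d(t)\le R_d(t)\le t$.

Suppose type $t$ chooses a report with $p<1$. The line $t'\mapsto x+p(t'-x)$ touches $R_d$ at $t$. It lies above $R_d$ for $t'\ge x$ by imitation, and for $t'<x$ because it exceeds $t'$ there. If instead $p\ge1$, then $R_d(t)=t$ and the diagonal has the same properties.

Thus $R_d$ is concave with supergradient $a_d\in[0,1]$, and $R_d(0)=0$. Integration by parts gives $\mathbb E[R\mid d]=\int a_dIh\,dt$. Substitute this into $G=\mathbb E[t-R]+\mathbb E[R-x]$, use $\rho=\mathbb Ep/\pi+\rho_D\mathbb EN$, and subtract the benchmark. Finally, $I>\sigma$ exactly when $t<q(d)$. ∎

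Every feasible policy has $G-G^B\ge L\ge0$, and $G-G^B=L$ when the budget binds.

Let $Q_d\in[0,1]$ be a random variable with $\Pr(Q_d>t)=a_d(t)$ almost everywhere, and define
$$v(d)^2=\mathbb E(Q_d-q(d))^2=2\int_0^1\big|a_d(t)-\mathbf 1_{\{t<q(d)\}}\big|\,|t-q(d)|\,dt .$$
Assumption 1 and (1) give
$$\mathbb Ev^2+\mathbb E[R-x]+\rho_D\mathbb EN\lesssim L. \tag{2}$$
Since $R_d(t)=\mathbb E\min\{t,Q_d\}$ and $a_d$ is monotone,
$$|R_d(t)-\min\{t,q(d)\}|\le v(d),\qquad \big|a_d(t)-\mathbf 1_{\{t<q(d)\}}\big|\,(t-q(d))^2\le v(d)^2. \tag{3}$$

## 4 Equilibrium—Itemized verification

Give each class $b$ a tolerance $e(b)\ge0$ and a vector of item weights $u(b)\ge0$. Write $\|u(b)\|=\sum_iu_i(b)$ and
$$\delta_b(c,d)=\sum_{i:\,c_i\ne d_i}u_i(b).$$
The pair $(e,u)$ is a *cover* if, for all classes $c,d$,
$$q(d)-q(c)>e(c)+e(d)\quad\Longrightarrow\quad\delta_c(c,d)\ge1. \tag{4}$$
A class must therefore be distinguishable from every class whose benchmark cutoff is higher by more than their combined tolerances. Define
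$$K=\inf_{\text{covers}}\ \mathbb E\big[e(d)^2+\rho_D\|u(d)\|\big].$$

**Proposition 1 (Implementation cost).** *Under Assumption 1, $C\asymp K$. Some feasible cutoff policy has $G-G^B\lesssim C$, and under it a mass $O(\sqrt C)$ of firms misreports data.*

The lower bound covers all policies, including those with graded profit audits or misclassification in equilibrium. The upper bound shows that cutoffs lose at most a constant factor against all of them.

**Example 1 (The global frontier).** Let $n=1$. Given a cover, put $\tau=\max_d\{q(d)-e(d)\}$. A class above $\tau$ needs tolerance $q-\tau$. A class below $\tau$ needs either tolerance $\tau-q$ or weight $1$. Conversely, these choices form a cover for any $\tau$. Hence
$$K=\min_\tau\ \mathbb E\big[(q-\tau)_+^2+\min\{(\tau-q)_+^2,\rho_D\}\big].$$
This is a quadratic version of HFC's tradeoff. Classes near or above the frontier $\tau$ are pooled, and those well below it are verified.

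## 5 Value of data with and without bunching

Let $C^T$ be the infimum of $G-G^B$ over feasible policies that are both exclusive and data-truthful. The common cutoff is such a policy, so $C\le C^T\le V$.

**Proposition 2 (Cost of truthful data).** *Under Assumption 1:*

*(i) $C^T\lesssim C\ln 2n$.*

*(ii) If $q$ takes two values and $n\ge16$, then $C^T\lesssim C\ln n/\ln\ln n$.*

*(iii) $C^T\lesssim 1/\ln(2/C)$, whatever the number of items.*

*The bounds in (i) and (ii) are achieved by data-truthful cutoff policies.*

For $n=1$, part (i) supports HFC's focus on truthful cutoffs, which come within a constant factor of the least implementation cost. The next result shows that this conclusion does not extend to many items.

**Proposition 3 (Data bunching can be indispensable).** *Fix $\pi>1$ and $\varepsilon\in(0,1)$. There is a constant $A\ge1$ such that the following holds for all sufficiently large $n$ and every $\Delta\in(0,1/25]$. Some economy with $n$ items satisfies Assumption 1 with $M=3$, has two benchmark cutoffs at distance $\Delta$, has $\rho_D=A\Delta^2/\ln n$, and has*
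$$V=(1+o(1))\frac{\Delta^2}{2A\ln\ln n},\qquad C\lesssim\frac{\Delta^2}{\ln n},\qquad C^T\ge(1-\varepsilon)V .$$

In these economies, the cutoff policy of Proposition 1 retains a share of the targeting value that tends to one. No exclusive data-truthful policy retains more than $\varepsilon$.

With $\varepsilon=1/2$, the proposition gives $C^T/C\gtrsim\ln n/\ln\ln n$. Thus Proposition 2(ii) is sharp, and 2(i) is sharp up to a factor $\ln\ln n$. Taking also $\Delta=1/25$ gives $C\to0$ and $C^T\gtrsim1/\ln(2/C)$, so 2(iii) is sharp. Taking $\Delta=n^{-1/2}$ shows that the loss of value can occur even when checking the entire return is cheaper than one profit audit.

**Remark 1 (The role of exclusivity).** Truthfulness alone is inexpensive, by the usual revelation argument. Start from the policy of Proposition 1. Whenever class $d$ evades by filing $(m(c),c)$, treat the report $(m(c),d)$ as follows. Draw $S_c$, audit profits if $c$ and $d$ differ on $S_c$, and otherwise check $S_c$. Audit the profits of all other reports with probability $1/\pi$.

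Class $d$ pays what it paid before, and an imitator is audited at least as often as under $(m(c),c)$. The new policy is data-truthful, has the same tax gap, and costs no more. It is generally not exclusive. So exclusivity and truthfulness each cost at most a constant factor, and the loss in Proposition 3 comes from imposing both.

## 6 Literature

The benchmark follows Scotchmer (1987), Sánchez and Sobel (1993), and Macho-Stadler and Pérez-Castrillo (2002). Lemma 1 is the standard envelope argument of that literature. HFC, the closest work, introduce manipulable classes, escalating data audits and the implementation cost. They verify the classification as a whole and optimize over truthful cutoff policies. The present results allow any number of items and compare against all policies.

Verification of selected dimensions goes back to Glazer and Rubinstein (2004), who reduce a persuasion problem with a binary decision to a covering linear program. Carroll and Egorov (2019) determine when checking one dimension permits full learning. Rothblum, Vadhan and Wigderson (2013) and Azar et al. (2026) show that approximate claims about a large file can be verified with few inspections. Here the number of checks is chosen under a budget, and the gain from a lie depends on a second private variable, profit. These features produce the squared tolerances in the covering problem.

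It is known that optimal mechanisms can involve lying when messages are restricted or falsification is costly (Green and Laffont 1986; Lacker and Weinberg 1989; Perez-Richet and Skreta 2022). Ebrahimi and Franceschetti (2026) obtain residual gaming under feature audits when agents differ in what they lose if caught. In the present model, lying is free and the penalty rate is common. The contribution is to bound, and nearly determine, the worst-case cost of excluding lies.

Several tools are borrowed. The weights in (4) are an approximate, one-sided form of fractional certificates (Aaronson 2008; Tal 2013). The minimum in (7) adapts McShane's (1934) extension formula. Rounding at a random radius is familiar from metric partitioning (Călinescu, Karloff and Rabani 2005). The economy in Appendix C hides information in parities, as in additive secret sharing and the graph covers of Arzhantseva, Guentner and Špakula (2012).

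## 7 Conclusion

Under regular intensive-margin enforcement, audit cutoffs remain optimal up to a constant factor when data are verified item by item. Requiring the cutoffs to induce truthful data can, however, remove almost all of the gain from targeting. So can any other truthful policy that assigns one kind of audit to each report.

The results identify orders of magnitude and do not give the exact optimum. The economies of Proposition 3 are worst cases, with highly redundant items and slow rates of divergence, and they do not measure the loss for an actual tax form. I leave open the factor $\ln\ln n$ between Propositions 2(i) and 3, and the case of an increasing enforcement index.

# Appendix

## A Implementation cost

### A.1 Preliminaries

**Normalized covers.** Because $q$ is not constant and $\mathcal D$ is finite, $K>0$. Take a cover of cost at most $2K$ and modify it in three steps:

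1. Set $u(b)=0$ wherever $\|u(b)\|<1$.
2. Replace $e^2$ by $e^2+\rho_D\|u\|+K$.
3. Replace $(e(b),u(b))$ by $(1,0)$ wherever $e(b)>1$.

Each step preserves (4). The resulting *normalized* cover satisfies
$$0<e\le1,\qquad \mathbb Ee^2\le3K,\qquad \rho_D\|u(b)\|\le e(b)^2,\qquad u(b)=0\ \text{ or }\ \|u(b)\|\ge1.$$

**Checks from weights.** Let $\gamma=\ln\frac{\pi}{\pi-1}$. Given weights $w(c)$, include each item $i$ in $S_c$ independently with probability $1-\exp(-\gamma w_i(c))$. Write $\theta(c,d)=\sum_{i:c_i\ne d_i}w_i(c)$. A class-$d$ firm facing these checks has $p=\pi(1-\exp(-\gamma\theta))$, which is concave in $\theta$ and equals $1$ at $\theta=1$. Hence
$$p\ge\min\{1,\theta(c,d)\},\qquad \mathbb E|S_c|\le\min\{n,\gamma\|w(c)\|\}. \tag{5}$$
In particular, a cutoff policy is data-truthful if $m(d)>m(c)$ implies $\theta(c,d)\ge1$.

**Borrowed weights.** If $\delta_b(b,c)<1$, the weights that $c$ *borrows from* $b$ are $w(c)=u(b)/(1-\delta_b(b,c))$. For these weights, the triangle inequality for $\delta_b$ gives
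$$1-\delta_b(b,d)\ge\big(1-\delta_b(b,c)\big)\big(1-\theta(c,d)\big). \tag{6}$$

Under a cutoff policy, a firm either reports truthfully or files some $(m(c),c)$ with $m(c)<t$ and $p<1$. This choice is defined for every real $t$, and the next lemma uses that extension.

**Lemma 2 (Balancing the budget).** *Suppose that a cutoff policy has $m\ge1/M$, and that a function $g\ge0$ satisfies the following for each class $d$:*

*(a) $|m(d)-q(d)|\le g(d)$ and $\rho_D\mathbb E|S_d|\le g(d)^2$.*

*(b) If a type $(t,d)$ with $t\in\mathbb R$ reports $c\ne d$, then $q(d)-g(d)\le m(c)<t\le q(d)+g(d)$ and $\rho_D\mathbb E|S_c|\le g(d)^2$.*

*Then some feasible cutoff policy has $G-G^B\lesssim\mathbb Eg^2$ and a mass $O(\mathbb Eg)$ of misclassified firms. It is data-truthful if no real type misclassifies under the original policy.*

*Proof.* Add $z$ to every cutoff, where $|z|\le1/(2M)$. Type $t$ now behaves as type $t-z$ did. Expenditure is continuous in $z$, because translation is continuous in $L^1$.

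Types below $q(d)+z-g(d)$ are truthful and have $p=1$. Types above $q(d)+z+g(d)$ bunch in their own class and have $p=0$. In between, $p\le1$ and $R-x\le2g(d)$. Therefore (1) gives $L\lesssim\mathbb Eg^2+z^2$, and
$$\rho-B=\tfrac1\pi\,\mathbb E\big[H(q+z\mid d)-H(q\mid d)\big]+O(\mathbb Eg+\mathbb Eg^2).$$
The first term has the sign of $z$ and magnitude at least $|z|/(\pi M)$.

If $\mathbb Eg^2$ is below a sufficiently small constant, the budget thus binds at some $|z|\lesssim(\mathbb Eg^2)^{1/2}$. At that point $G-G^B=L$, and misclassification in class $d$ is confined to an interval of length $2g(d)$. Otherwise use the common cutoff, for which $G-G^B\le1\lesssim\mathbb Eg^2$. ∎

### A.2 Proof of Proposition 1

*Lower bound.* Fix a feasible policy. In each class $c$, choose a type $t_c\ge1-1/(2M)$ with $N_c(t_c)\le2M^2\,\mathbb E[N\mid c]$. Let $u_i(c)$ be $2\pi$ times the probability that item $i$ is checked after this type's report, and let $e=4Mv$. By (2), the cost of $(e,u)$ is $O(L)$. It remains to verify (4).

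Suppose $q(d)-q(c)>e(c)+e(d)$. Then $v(c)<1/(4M)$. By (3), the report of $(t_c,c)$ has $p<1/4$ and declares $x\le q(c)+v(c)$.

A class-$d$ firm filing the same report is treated identically unless an item on which $c$ and $d$ differ is checked. It therefore faces $p'\le1/4+\delta_c(c,d)/2$.

Consider its type $t=q(d)$, for which $t-x>4v(d)$. By (3) and optimality,
$$t-v(d)\le R_d(t)\le x+p'(t-x).$$
Thus $p'>3/4$ and $\delta_c(c,d)>1$. This proves $K\lesssim L\le G-G^B$.

*Upper bound.* Take a normalized cover and define
$$m(d)=\min_{b:\ \delta_b(b,d)<1}\Big\{q(b)+e(b)+\frac{e(b)}{1-\delta_b(b,d)}\Big\}. \tag{7}$$
Clearly $m\ge1/M$, and the choice $b=d$ gives $m(d)\le q(d)+2e(d)$.

Let each class $c$ borrow weights from a minimizer $b$ in (7), and put $s(c)=e(b)/(1-\delta_b(b,c))$. Then $\rho_D\|w(c)\|\le s(c)^2$.

Suppose $\theta=\theta(c,d)<1$. By (6), $\delta_b(b,d)<1$. Applying (4) and (7) to this $b$ yields
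$$m(c)\ge q(d)-e(d)+s(c),\qquad m(d)\le m(c)+\frac{\theta\,s(c)}{1-\theta}. \tag{8}$$
The first inequality gives $s(c)+m(d)-m(c)\le3e(d)$. Rearranging the second then gives
$$m(d)-m(c)\le\theta\,\big[s(c)+m(d)-m(c)\big]\le3e(d)\,\theta . \tag{9}$$
The case $c=d$ shows that $|m(d)-q(d)|\le2e(d)$ and $s(d)\le3e(d)$.

Now let type $(t,d)$ report $c\ne d$. Its payment must be strictly below $\min\{t,m(d)\}$. By (5), $\theta<1$ and
$$0\le\theta\,(t-m(c))<m(d)-m(c)\le3e(d)\,\theta .$$
Hence $s(c)\le3e(d)$ and
$$q(d)-e(d)\le m(c)<t<m(c)+3e(d)\le q(d)+5e(d).$$
Lemma 2 applies with $g$ a constant multiple of $e$. It gives $G-G^B\lesssim K$ and a misclassified mass $O(\sqrt K)$. ∎

## B Proof of Proposition 2

Fix a normalized cover. We use the elementary bound
$$\int_0^1\min\{n,\gamma W/y\}\,dy\lesssim W\ln2n\qquad\text{if }W=0\text{ or }W\ge1. \tag{10}$$

**Part (i).** An *offer* is a pair $(\eta,z)$ with $\eta\in2^{\mathbb Z}$ and $z\in\eta\mathbb Z$. Its price is $z+2\eta$. Define
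$$\phi_{\eta,z}(d)=\min\{\delta_b(b,d):\ e(b)\le\eta,\ q(b)\le z\},$$
with $\min\emptyset=\infty$. Draw $\tau$ uniformly from $(0,1)$. Class $d$ *qualifies* for an offer if $\phi_{\eta,z}(d)<\tau$. Let $m(d)$ be the lowest price for which it qualifies. Every such price is at least $1/M$.

For class $c$, take its best offer and a minimizing $b$, and use the weights $u(b)/(\tau-\phi_{\eta,z}(c))$. If $m(d)>m(c)$, then $d$ does not qualify for that offer. So $\delta_b(b,d)\ge\tau$ and $\theta(c,d)\ge1$. The policy is data-truthful.

Class $d$ always qualifies for an offer with $e(d)\le\eta<2e(d)$ and price at most $q(d)+6e(d)$. By (4), every offer with $\phi_{\eta,z}(d)<1$ has price at least $q(d)-e(d)+\eta$. Hence $|m-q|\le6e$. Moreover, the offers that can be best for $d$ have $\eta\le7e(d)$, and there are at most $7e(d)/\eta$ of them for each $\eta$.

Sum (10) over these offers, using $\rho_D\|u(b)\|\le\eta^2$. Averaged over $\tau$,
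$$\rho_D\mathbb E|S_d|\lesssim\sum_{\eta\le7e(d)}\frac{e(d)}{\eta}\,\eta^2\ln2n\lesssim e(d)^2\ln2n .$$
For some fixed $\tau$, the function $g^2=(m-q)^2+\rho_D\mathbb E|S_d|$ therefore has mean $O(K\ln2n)$. Apply Lemma 2 and Proposition 1.

**Part (ii).** Let the benchmark cutoffs be $q_0$ and $q_0+\Delta$, and put $\Lambda=\ln n$. Define
$$s(d)=\min\Big\{\frac{e(b)}{1-\delta_b(b,d)}:\ q(b)=q_0,\ \delta_b(b,d)<1\Big\}.$$
Let $\tau=(\Delta/2)\Lambda^{-\omega}$, with $\omega$ uniform on $(0,1/4)$. Set $m(d)=q_0$ if $s(d)<\tau$, and $m(d)=q_0+\Delta$ otherwise.

If $q(d)=q_0$, then $s(d)\le e(d)$. If $q(d)=q_0+\Delta$ and $s(d)<\tau$, then (4) gives $e(d)>\Delta/2$. It follows that $|m-q|\le2\Lambda^{1/4}e$, and that $s(d)\le e(d)$ whenever $m(d)=q_0$.

A class $c$ with the low cutoff borrows weights $w(c)$ from its minimizer and divides them by $y=1-s(c)/\tau$. Other classes are not checked. By (6), any $d$ at distance less than $1$ in the rescaled weights has $s(d)<\tau$. The policy is thus data-truthful.

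On $(0,1/2]$, the variable $y$ has density $O(1/\ln\Lambda)$. Also $\rho_D\|w(c)\|\le s(c)^2\le e(c)^2$. By (10), the expected verification cost of $c$ is $O(e(c)^2\Lambda/\ln\Lambda)$. Since $\sqrt\Lambda\lesssim\Lambda/\ln\Lambda$, we conclude as in part (i).

**Part (iii).** We may assume that $K$ is below a small constant, since otherwise the common cutoff suffices. Let
$$\zeta=\sqrt K,\qquad r=\frac{\ln(1/K)}{2\ln4M},\qquad \bar R(t)=t-t^r/r .$$
Then $\bar R(t)\le t-\zeta$ for $t\ge1/(2M)$.

Lower all the cutoffs in (7) by $z\in[0,1/(2M)]$, and continue to call them $m$. Multiply the associated weights by $3/\zeta$. Total verification expenditure is $O(\sqrt K)$. By (5) and (9), a class-$d$ firm facing the checks of $c$ has
$$p\ge\min\{1,(m(d)-m(c))/\zeta\}.$$

Apply these checks only to the reports $(m(c),c)$. Give every other report a profit audit with probability $a(x)/\pi$, where
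$$a\big((1-1/r)t\big)=1-t^{r-1}\quad(0\le t\le1),$$
and $a=1$ for larger $x$. For $x\le1-1/r$, the lines $t\mapsto x+a(x)(t-x)$ are the tangents of the strictly concave function $\bar R$. A firm reporting true data therefore pays $\min\{\bar R(t),m(d)\}$, by declaring either $(1-1/r)t$ or $m(d)$.

Misclassification does not help. An unchecked report costs at least $\bar R(t)$. For a report $(m(c),c)$ with $m(c)<t$, there are two cases:

- If $t\le m(c)+\zeta$, the payment is at least $m(c)\ge\bar R(t)$.
- If $t>m(c)+\zeta$, the bound on $p$ makes the payment at least $\min\{t,m(d)\}$.

The policy is thus exclusive and data-truthful.

Only types with $t\le m(d)+1/r$ face profit audits, each with probability at most $1/\pi$. For $z\ge1/r$,
$$\rho\le B-\frac{z-1/r}{\pi M}+O(\sqrt K).$$
The policy is feasible for some $z\asymp1/r$. Every firm declares at least $\min\{t,m(d)\}-1/r$, so
$$G-G^B\le\mathbb E|m-q|+1/r\lesssim1/\ln(1/K).$$
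Proposition 1 completes the proof. ∎

## C Proof of Proposition 3

### C.1 The data

Choose a prime $k$ with $\sqrt n/2\le k\le\sqrt n$, and consider the $k^2$ nonvertical lines of the plane $\mathbb F_k^2$. A firm has one binary entry for each line. The $k$ lines of slope $j\in\{1,\dots,k\}$ form *account* $j$, which *reconciles* if its entries have even sum.

There is one item for each point of the plane, recording the entries of the $k$ lines through that point. The remaining $n-k^2$ items are constant.

A class has *level* $\ell\in\{0,\dots,k\}$ if exactly the accounts $1,\dots,\ell$ fail to reconcile. Let $\mathcal D$ consist of all classes of these levels. Write $\mathbb E_\ell$ for the uniform average over level $\ell$, and $\nu$ for the uniform distribution on $\mathcal D$. All levels have the same size.

Flipping one entry changes exactly the items on its line. A uniformly random line of a given slope contains any given point with probability $1/k$.

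The next lemma says that a function which is cheap to verify can hardly distinguish the top level from the others.

**Lemma 3.** *Let $f:\mathcal D\to[0,1]$, $\zeta\in(0,1)$ and weights $u$ satisfy*
$$f(d)>f(c)+\zeta\quad\Longrightarrow\quad\delta_c(c,d)\ge1 .$$
*Put $U(d)=1+\|u(d)\|$ and $\bar U=\mathbb E_\nu U$. Then*
$$\mathbb E_kf-\frac1k\sum_{\ell<k}\mathbb E_\ell f\ \lesssim\ \bar U\Big(\zeta+\frac1{\ln k}\Big).$$

*Proof. Step 1: smoothing.* Since $\int_0^\infty\nu(U>J)\,dJ=\bar U$, some $J\in[k^{1/16},k^{1/8}]$ satisfies
$$J\,\nu(U>J)\le16\,\bar U/\ln k. \tag{11}$$
For $s\ge1$ let $\psi(s)=\zeta\ln s+(s/(6J)-1)_+$, and define
$$F(d)=\min\Big\{1,\ \min_{b:\ \delta_b(b,d)<1}\Big[f(b)+\psi\Big(\frac{U(b)}{1-\delta_b(b,d)}\Big)\Big]\Big\}.$$
Every $b$ in the inner minimum has $f(b)\ge f(d)-\zeta$, and $b=d$ is allowed. Hence
$$f-\zeta\le F\le f+\zeta U+\mathbf 1_{\{U>J\}}. \tag{12}$$

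If $F(c)=1$, put $w(c)=0$. Otherwise let $c$ borrow weights from a minimizer $b$, and put $s=U(b)/(1-\delta_b(b,c))$. Then $\|w(c)\|\le s\le12J$. If also $U(c)\le J$, comparison with $b=c$ gives $\zeta\ln s\le\zeta+\zeta\ln U(c)$, so $s\le3U(c)$.

When $\theta=\theta(c,d)\le1/2$, inequality (6) bounds $F(d)-F(c)$ by $\psi(s(1+2\theta))-\psi(s)$. Let $\kappa(c)=2\zeta$ if $U(c)\le J$, and $\kappa(c)=6$ otherwise. Using $0\le F\le1$, we obtain for all $c,d$
$$F(d)-F(c)\le6\,\theta(c,d), \tag{13}$$
$$F(d)-F(c)\le\kappa(c)\,\theta(c,d)\quad\text{if }\theta(c,d)\le\tfrac12, \tag{14}$$
where
$$\kappa(c)\|w(c)\|\le6\zeta U(c)+72J\,\mathbf 1_{\{U(c)>J\}}. \tag{15}$$

*Step 2: large jumps cancel.* Fix $\ell<k$. Draw $z$ uniformly from level $\ell$, and independently draw two independent uniform lines of slope $\ell+1$. Superscripts $1$ and $2$ denote flipping the entries of these lines.

The classes $z,z^1,z^2,z^{12}$ form the labeled corners of a square. Each corner is independent of the pair of lines. The corners $z^1,z^2$ are uniform on level $\ell+1$, and $z^{12}$ is uniform on level $\ell$. Therefore
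$$X=F(z^1)+F(z^2)-F(z)-F(z^{12})\quad\text{has mean}\quad2(\mathbb E_{\ell+1}F-\mathbb E_\ell F).$$

For a corner $y$, let $W_1(y)$ and $W_2(y)$ be the total $w(y)$-weights of the two lines. Given $y$ and the other line, each has mean at most $\|w(y)\|/k\le12J/k$. Call a line *heavy at $y$* if its weight exceeds $\eta=k^{-1/3}$.

Call the square *exceptional* if line 1 is heavy at some corner $y$ and line 2 is heavy at $y$, $y^1$ or $y^2$. Each of these twelve events has probability at most $(12J/(k\eta))^2$. For the corners $y$ and $y^1$, this follows by conditioning on $y$ and line 1 and using Markov's inequality twice. For $y^2$, condition instead on $y^2$ and line 2.

A square that is not exceptional has $|X|\le24\eta$. To see this, suppose first that one of the lines is heavy nowhere. Applying (13) in both directions along its two edges gives $|X|\le12\eta$.

Otherwise, line 1 is heavy only at a single corner $y$, and line 2 only at the opposite corner $y^{12}$. Then (13) gives
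$$|F(y)-F(y^2)|\le6\eta,\qquad|F(y^2)-F(y^{12})|\le6\eta,\qquad|F(y^1)-F(y^2)|\le12\eta .$$
The last bound holds because neither line is heavy at $y^1$ or at $y^2$. Adding the three bounds gives $|X|\le24\eta$.

*Step 3: summation.* If $W_1\le1/2$ at all four corners, (14) gives $|X|\le\sum_y\kappa(y)W_1(y)$. The complementary event has probability $O(J/k)$. Combining this with Step 2, (15) and $|X|\le2$,
$$\mathbb E|X|\lesssim J^2k^{-4/3}+Jk^{-4/3}+\frac1k(\mathbb E_\ell+\mathbb E_{\ell+1})\big[\zeta U+J\mathbf 1_{\{U>J\}}\big].$$
Sum over levels and use (11). For every $\ell$,
$$|\mathbb E_kF-\mathbb E_\ell F|\lesssim k^{-1/12}+\zeta\bar U+\bar U/\ln k\lesssim\bar U(\zeta+1/\ln k).$$
Average over $\ell<k$. To pass from $F$ to $f$, apply the lower bound in (12) at level $k$, and the upper bound together with (11) at the other levels. ∎

### C.2 The economy

It suffices to prove the proposition with $9\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/9$. The hidden constants below do not depend on $A$, $\varepsilon$ or $\Delta$. Put
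$$\beta=\frac1{A\ln\ln n},\qquad\chi=\frac A{\ln n},\qquad\rho_D=\chi\Delta^2 .$$
Levels $\ell<k$ are *eligible* and have mass $\beta/k$ each. Level $k$ is *ordinary* and has mass $1-\beta$. Classes within a level are equally likely.

Eligible firms have $t$ uniform on $[0,1]$. With $\sigma=1/2$, their cutoff is $q_0=1/2$.

Ordinary firms have density $1+\xi(2t-1)$ for some $\xi\in[0,1/4]$. In this family, $h\in[3/4,5/4]$ and $-\partial_tI=1+(1-H)h'/h^2\in[1,2]$. The solution of $I=1/2$ is continuous in $\xi$. It equals $1/2$ at $\xi=0$ and $\sqrt{6.5}-2>0.54$ at $\xi=1/4$. Choose $\xi$ so that it equals $q_1=1/2+\Delta$, and set $B=\mathbb EH(q\mid d)/\pi$. Assumption 1 holds with $M=3$.

**Targeting value.** The common cutoff that exhausts the budget is $q_1-O(\beta\Delta)$. By (1),
$$V=(1+O(\beta))\,\beta\Delta^2/2 .$$

**Implementation cost.** An eligible class of level $k-j$ differs from every ordinary class in at least one entry of each of $j$ accounts. Lines of $j$ distinct slopes cover at least $jk-\binom j2\ge jk/2$ points. The following choices therefore form a cover:

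- If $j>\chi k$, set $e=0$ and give each point weight $2/(jk)$.
- If $1\le j\le\chi k$, set $e=\Delta$ and $u=0$.
- For ordinary classes, set $e=0$ and $u=0$.

By Proposition 1, for large $n$,
$$C\lesssim\beta\chi\Delta^2\Big(1+\sum_{\chi k<j\le k}\frac2j\Big)\lesssim\beta\chi\Delta^2\ln\ln n=\frac{\Delta^2}{\ln n}.$$

### C.3 Exclusive data-truthful policies

Fix a feasible, exclusive, data-truthful policy with $G\le G^A$. Then $L\lesssim\beta\Delta^2$.

Let $\bar R(t)$ be the smaller of $t$ and the infimum payment over reports that carry no checks. This function is continuous, nondecreasing, and common to all classes. Let $m(d)$ be the infimum of those $x$ for which $(x,d)$ carries checks, with $m(d)=\infty$ if there are none.

By exclusivity, a class-$d$ firm filing a checked report $(x,d)$ pays exactly $x$. Data-truthfulness and continuity therefore give
$$R_d(t)=\min\{\bar R(t),m(d)\}. \tag{16}$$
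Put $\Sigma(t)=t-\bar R(t)$, $t_1=q_1-2\varepsilon\Delta$ and $t_2=q_1-\varepsilon\Delta$.

*Step 1: graded profit audits leave almost no slack.* By (2), some ordinary class $d$ has $v(d)^2+\mathbb E[R-x\mid d]\lesssim\beta\Delta^2$. For large $n$, (3) gives $a_d\ge1/2$ on $[0,t_2]$. So $R_d$ is strictly increasing there and equals $\bar R$ by (16). On this interval $\Sigma$ is nondecreasing, $\Sigma'=1-a_d$ almost everywhere, and $\Sigma(t_2)\le v(d)\le\Delta$.

Where $\Sigma>0$, we have $\Sigma=(1-a_d)(t-x_d)$. Hence, almost everywhere on that set,
$$R_d-x_d=a_d\,(t-x_d)\ge\Sigma/(2\Sigma').$$
If $\Sigma(t_1)>0$, the Cauchy–Schwarz inequality yields
$$(\varepsilon\Delta)^2\le\int_{t_1}^{t_2}\frac{\Sigma}{\Sigma'}\,dt\int_{t_1}^{t_2}\frac{\Sigma'}{\Sigma}\,dt\lesssim\beta\Delta^2\ln\frac{\Delta}{\Sigma(t_1)} .$$
Take $A$ to be a sufficiently large multiple of $\varepsilon^{-2}$. Then, whether or not $\Sigma(t_1)$ is positive,
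$$2\Sigma(t_1)\le\zeta\Delta,\qquad\text{where }\zeta=2/(\ln n)^2 .$$

*Step 2: the policy verifies its own leniency.* Define $f(d)=(R_d(t_1)-q_0)_+/\Delta\in[0,1]$.

If $m(c)<\bar R(t_1)$, almost every class-$c$ firm with $t\ge t_1$ files the checked report $(m(c),c)$. In that case, let $u_i(c)$ be $2\pi$ times the probability that item $i$ is checked after this report. Otherwise let $u(c)=0$.

By (2), $\rho_D\mathbb E\|u\|\lesssim\beta\Delta^2$. Every class has at least $\beta$ times its $\nu$-mass, so
$$\bar U\lesssim1+(\ln n)/A .$$

Suppose $f(d)>f(c)+\zeta$. Then $R_d(t_1)>R_c(t_1)+2\Sigma(t_1)$. By (16), $R_c(t_1)=m(c)<\bar R(t_1)$.

Consider the class-$d$ firm with $t=R_d(t_1)\le\min\{t_1,m(d)\}$. It pays $\bar R(t)\ge t-\Sigma(t_1)$, and it does not gain by filing $(m(c),c)$. Thus $(1-p)(t-m(c))\le\Sigma(t_1)$ for that report, which forces $p\ge1/2$. The report carries no direct profit audit, so $p\le\delta_c(c,d)/2$. Hence $\delta_c(c,d)\ge1$, and Lemma 3 applies.

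*Step 3: eligible firms receive almost no leniency.* The bound in Lemma 3 is $O(1/A)+o(1)$, which is at most $\varepsilon$ for large $A$ and $n$. By (2) and (3), $\mathbb E_kf\ge1-2\varepsilon-O(\sqrt\beta)\ge1-3\varepsilon$. The mean of $f$ over eligible classes is therefore at least $1-4\varepsilon$.

For an eligible class, $|I-\sigma|\,h=|t-q_0|$. Also $\int_{q_0}^{t_1}a_d\,dt\ge\Delta f(d)$, because $R_d(q_0)\le q_0$. Since $0\le a_d\le1$,
$$\int_{q_0}^{t_1}a_d(t)\,(t-q_0)\,dt\ge\frac{\Delta^2f(d)^2}{2}.$$
Equation (1) and Jensen's inequality now give, for large $n$,
$$G-G^B\ge L\ge(1-4\varepsilon)^2\,\frac{\beta\Delta^2}{2}\ge(1-9\varepsilon)V .\qquad∎$$
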